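# TUNING THE PRECISION PARAMETER OF THE SINGLE PENALTY RELEVANCE VECTOR MACHINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single penalty relevance vector machine (SPRVM) is fitted in an unusual way: the penalty receives a prior, while the error precision is tuned for prediction. We ask whether tuning the precision is as good as tuning the penalty itself. For every kernel matrix that gives a proper posterior, we determine up to absolute constants the worst case ratio of the in-sample risk of the tuned SPRVM to that of the best ridge fit. The ratio is an explicit function of the eigenvalues. Two data driven rules attain it, and no rule can improve its order, even with knowledge of the true mean. It is bounded for the Laplace and Gaussian kernels on the regular designs that we consider, where using the true precision can lose a power of the sample size. It is never more than logarithmic in the condition number, and this logarithmic loss occurs for a Gaussian kernel with clustered high dimensional covariates.

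## 1 Introduction

Suppose that responses $y=(y_1,\dots,y_n)^T$ are observed at fixed covariate vectors $x_1,\dots,x_n\in\mathbb R^p$, and that we wish to estimate the mean vector $\mu$ of $y$. Kernel methods write the estimate as $K\beta$, where $K$ consists of a column of ones and the kernel evaluations. There are more coefficients than observations, so $\beta$ has to be penalized. The relevance vector machine of Tipping (2001) gives each coefficient its own quadratic penalty. With one common penalty the fit is a ridge regression on $K$, whose quality depends on how that penalty is chosen.

One way to choose it is to estimate the risk. Kneip (1994) showed that Mallows' $C_p$ criterion comes within a small remainder of the risk of the best ridge fit, for every design and every $\mu$. Chernousova et al. (2013) and Bellec and Yang (2019) reduced the remainder by aggregation, the latter to a constant multiple of the error variance.

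Another way is to put a prior on the penalty, or to maximize its marginal likelihood. This can be much worse when $\mu$ is smoother than the prior expects, an effect known as saturation (see Wahba, 1985, and Szabó et al., 2013). The work closest to our setting is that of Sniekers and van der Vaart (2015). For a known error variance and prior eigenvalues of order $i^{-\alpha}$, they show that hierarchical Bayes and marginal likelihood adapt to smoothness below $\alpha/2$, whereas risk estimation adapts to smoothness below $\alpha$.

The SPRVM of Dixit and Roy (2021) combines the two ways. The penalty $\lambda$ is integrated out under an improper prior, and the error precision $\xi$ is chosen by cross validation. Dixit and Roy study posterior propriety and geometric ergodicity of a Gibbs sampler. They prefer cross validation to marginal likelihood for $\xi$ on empirical grounds, but do not study the risk of the fit. Changing $\xi$ amounts to raising the likelihood to a power, and the choice of such powers has been studied by Grünwald and van Ommen (2017), McLatchie et al. (2024) and Ray et al. (2026). To our knowledge, no earlier work compares a tuned power with the best ridge fit when the penalty is integrated out.

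In this article we ask whether tuning $\xi$ can do as well as tuning the ridge parameter. If $\lambda$ were fixed, the two would be the same, since the fit depends only on $\lambda/\xi$. In the SPRVM the posterior of $\lambda$ reacts to $\xi$. It can be multimodal, and as $\xi$ varies its mass may pass from an underfitting mode to an overfitting mode without ever concentrating between them. We determine the cost of this, up to absolute constants, for each kernel matrix. The result is nonasymptotic and needs no assumption on the smoothness of $\mu$ or the decay of the eigenvalues.

Section 2 describes the model and the benchmark. Section 3 states the results, Section 4 evaluates them for three designs, and Section 5 concludes. Lemmas and proofs are collected in two appendices.

## 2 Single Penalty Relevance Vector Machine

Let $K_0=(k_\theta(x_i,x_l))$ be the $n\times n$ matrix of kernel values, with the kernel parameter $\theta$ held fixed, and let $K=(\mathbf 1,K_0)$. With the prior recommended by Dixit and Roy (2021), the SPRVM is
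$$
y\mid\beta,\xi\sim N_n(K\beta,\xi^{-1}I),\qquad \beta\mid\lambda\sim N_{n+1}(0,\lambda^{-1}I),\qquad \pi(\lambda)\propto\lambda^{-2}.
$$
Let $\psi_1\ge\dots\ge\psi_r>0$ be the nonzero eigenvalues of $KK^T$, with orthonormal eigenvectors $o_1,\dots,o_r$. The theorems use nothing else about $K$, so they apply to any design matrix.

Put $\rho=\lambda/\xi$ and $H_\rho=KK^T(KK^T+\rho I)^{-1}$. Integrating out $\beta$ gives
$$
\pi(\rho\mid y,\xi)\propto\rho^{-2}\,|I+KK^T/\rho|^{-1/2}\exp\{\xi\, y^TH_\rho y/2\}. \tag{2.1}
$$
This is proper exactly when $r\ge3$, which we assume throughout. The posterior predictive mean at the observed covariates is the mixture of ridge fits
$$
\hat\mu_\xi=\int H_\rho y\;\pi(\rho\mid y,\xi)\,d\rho .
$$
We allow $\xi=0$ and $\xi=\infty$ by taking limits.

We evaluate this fit under the model $y=\mu+\sigma z$, with $z\sim N_n(0,I)$ and $\mu$ fixed. Any part of $\mu$ orthogonal to the columns of $K$ adds the same amount to the loss of every fit, so we take $\mu$ in the column space of $K$. Our benchmark is
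$$
R^\star(\mu)=\sigma^2+\inf_{\rho>0}\big\{\|(I-H_\rho)\mu\|^2+\sigma^2\,\mathrm{tr}(H_\rho^2)\big\}.
$$
This is the risk of the best ridge fit plus the cost of estimating one parameter. The extra term is needed because the infimum is zero at $\mu=0$. By the result of Kneip (1994), choosing $\rho$ by $C_p$ gives a risk of at most an absolute constant times $R^\star(\mu)$.

## 3 Tuning the Precision Parameter

For $3\le j,k\le r$ define
$$
D_k=k+\log\Big(1+\log\frac{\psi_2}{\psi_3}\Big)+\sum_{i=3}^k\log\frac{\psi_i}{\psi_k},\qquad g_k=\frac{D_k}{k},\qquad m_j=\min_{j\le k\le r}g_k,\qquad S_j=\frac{D_j}{m_j}.
$$
Let
$$
R_j(S)=1+\inf_{\rho>0}\Big\{\frac{S\rho^2}{(\rho+\psi_j)^2}+\mathrm{tr}(H_\rho^2)\Big\},
$$
which equals $R^\star(\mu)/\sigma^2$ at $\mu=\sigma\sqrt S\,o_j$. Finally, put
$$
\Gamma=\Gamma(K)=\max_{3\le j\le r}\frac{S_j}{R_j(S_j)} .
$$

Informally, $D_j$ is the evidence that the posterior requires before it fits the direction $o_j$. Raising $\xi$ magnifies the evidence, but once $\xi\sigma^2$ is much larger than $m_j$, the noise in later directions is fitted too. Thus $\sigma^2S_j$ is the order of the largest squared signal that can stay hidden in direction $o_j$. The following theorem, our main result, shows that hidden signals are the only obstacle.

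**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for every $K$ of rank at least three and every $\sigma>0$.*

*(i) For every $\mu$ there is a nonrandom $\xi\in(0,\infty)$ with*
$$E\|\hat\mu_\xi-\mu\|^2\le C\,\Gamma\,R^\star(\mu).$$

*(ii) There is a $\mu$, proportional to one of the $o_j$, with*
$$E\inf_{\xi}\|\hat\mu_\xi-\mu\|^2\ge c\,\Gamma\,R^\star(\mu).$$

The theorems of this section are proved in Appendix B. In part (ii) the infimum is inside the expectation. The bound therefore applies to every method of choosing $\xi$, including any form of cross validation.

**Remark 1.** Since $D_k$ is increasing and $m_j\le g_j$, we have $j\le S_j\le r$. Considering $\rho\ge\psi_j$ and $\rho<\psi_j$ separately gives
$$
\min\{S/4,\ \mathrm{tr}(H_{\psi_j}^2)\}\le R_j(S)\le 1+S, \tag{3.1}
$$
and $\mathrm{tr}(H_{\psi_j}^2)\ge j/4$. Also $1\le g_k\le1+\log(\psi_2/\psi_k)$. Hence
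$$
\frac34\le\Gamma\le4\max_{3\le j\le k\le r}\frac{g_j}{g_k}\le4\Big(1+\log\frac{\psi_2}{\psi_r}\Big). \tag{3.2}
$$
So tuning $\xi$ loses only a constant factor unless the sequence $g_k$ has a large drop. Further, $\Gamma\le r$, which covers polynomial kernels of fixed degree in fixed dimension.

The precision in part (i) depends on $\mu$. The next theorem shows that it can be chosen from the data.

**Theorem 3.2.** *Let $\hat\xi$ minimize either of the following criteria over $[0,\infty]$.*

*(i) The posterior mean under (2.1) of $C_p(\rho)=\|y-H_\rho y\|^2+2\sigma^2\mathrm{tr}(H_\rho)$.*

*(ii) The validation error $\|y'-\hat\mu_\xi\|^2$, where $y'$ is an independent copy of $y$.*

*Then $E\|\hat\mu_{\hat\xi}-\mu\|^2\le C\,\Gamma\,R^\star(\mu)$ for every $\mu$, with an absolute constant $C$.*

The first criterion requires $\sigma$, and can be approximated by averaging over the Gibbs draws of $\lambda$. The second does not require $\sigma$.

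**Remark 2.** Write $\asymp$ for equality up to constant factors. Suppose that $\psi_i/\psi_1\asymp i^{-\alpha}$ with $\alpha>1/2$. Since $\sum_{i\le k}\log(k/i)\le k$, the $g_k$ are bounded, and so is $\Gamma$. Suppose also that $\sum_i i^{2s}(o_i^T\mu)^2\le n\sigma^2$ with $0<s\le\alpha$. At $\rho=\psi_1k^{-\alpha}$ the ridge risk is $O(\sigma^2(nk^{-2s}+k))$. Hence the tuned SPRVM has mean squared error $O(\sigma^2n^{-2s/(2s+1)})$ per observation for all $s\le\alpha$. This is twice the range obtained for hierarchical Bayes at the true precision by Sniekers and van der Vaart (2015).

For comparison, we record what happens without such tuning. Part (i) below is a form of the known saturation effect, stated so as to include the marginal likelihood estimate of $\xi$. That estimate is taken to be $\infty$ if there is no finite maximizer.

**Theorem 3.3.** *(i) Suppose that $r=n$ and $\sum_i\psi_i\le\tau\psi_1$. Let $\hat\xi$ be the marginal likelihood estimate, or any rule with $\hat\xi\ge\sigma^{-2}$. For $\mu=\sigma(n\psi_1/\psi_n)^{1/2}o_1$ and $n\ge n_\tau$,*
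$$E\|\hat\mu_{\hat\xi}-\mu\|^2\ge c_\tau n\sigma^2,$$
*where $c_\tau>0$ and $n_\tau$ depend only on $\tau$.*

*(ii) For any $K$ of rank at least three and any rule with $\hat\xi\le\sigma^{-2}$, there is a $\mu$ with $E\|\hat\mu_{\hat\xi}-\mu\|^2\ge c\,g_r\,R^\star(\mu)$, where $c>0$ is absolute.*

## 4 Examples

We now evaluate the bounds for three designs. The eigenvalue estimates are proved in Lemma 5. In this section constants may depend on $\theta$ and on the dimension of the grid, but not on $n$.

**Laplace kernel on a grid:** Let $x_i=i/n$ and $k_\theta(x,x')=\exp(-|x-x'|/\theta)$. Then $\psi_i\asymp n^2i^{-4}$, so $\Gamma\asymp1$ by Remark 2. For the mean in Theorem 3.3(i), the choice $\rho=\psi_1n^{-20/9}$ gives $R^\star(\mu)=O(\sigma^2n^{5/9})$.

**Gaussian kernel on a grid:** Let the design be $\{1/N,2/N,\dots,1\}^p$, so that $n=N^p$, and let $k_\theta(x,x')=\exp(-\|x-x'\|^2/\theta^2)$. Then
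$$L_i:=1+\log(\psi_1/\psi_i)\asymp i^{1/p}\log(1+i).$$
We have $1\le g_k\le L_k$. There is an $\epsilon>0$ such that $L_i\le L_k/2$ whenever $i\le\epsilon k$, so $D_k\ge(\epsilon k-3)L_k/2$. Hence $g_k\asymp k^{1/p}\log k$, and (3.2) gives $\Gamma\asymp1$.

**Gaussian kernel with clustered covariates:** Take four groups of sizes $N^2,N^2,N^2$ and $N$. Let the squared distance between two points be $\theta^2\log2$ within a group and $2\theta^2\log2$ between groups. Such points are obtained in $\mathbb R^{n+4}$ by scaling the vector formed from the indicator of the observation and the indicator of its group. Then
$$
\psi_1\asymp\psi_2\asymp\psi_3\asymp n^2,\qquad\psi_4\asymp n,\qquad\psi_5=\dots=\psi_n=1/4 .
$$
It follows that $D_4\asymp\log n$ and $1\le m_4\le g_n=O(1)$, so $S_4\asymp\log n$. Taking $\rho=\sqrt n$ shows that $R_4(S_4)=O(1)$. Together with (3.2), this gives $\Gamma\asymp\log n$, so the last bound in (3.2) is attained in order. The same $\rho$ gives $R^\star(\mu)=O(\sigma^2)$ for the mean in Theorem 3.3(i).

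**Table 1:** The worst case ratio $\sup_\mu E\|\hat\mu_{\hat\xi}-\mu\|^2/R^\star(\mu)$ for large $n$.

| Design | $\xi$ tuned as in Theorem 3.2 | $\xi=\sigma^{-2}$ | $\xi$ by marginal likelihood |
|---|---|---|---|
| Laplace, grid | $\asymp1$ | $\ge cn^{4/9}$ | $\ge cn^{4/9}$ |
| Gaussian, grid | $\asymp1$ | $\ge cn^{1/p}\log n$ | not considered |
| Gaussian, clustered | $\asymp\log n$ | $\ge cn$ | $\ge cn$ |

In the first row, the bound for $\xi=\sigma^{-2}$ holds for all rules with $\hat\xi\ge\sigma^{-2}$. In the second row it holds for all rules with $\hat\xi\le\sigma^{-2}$. A general search for $\xi$ must therefore extend to both sides of the true precision.

## 5 Conclusion

We have shown that tuning the precision of the SPRVM, in place of the ridge parameter, costs a factor of exact order $\Gamma(K)$ in the worst case. This supports the semi Bayesian approach of Dixit and Roy (2021). It removes saturation, and it can improve on the true precision by a power of $n$. On the other hand, when an isolated eigenvalue lies between a few large ones and many small ones, every value of the precision can be worse than ridge regression by a logarithmic factor.

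Our results concern a fixed kernel, uncentered responses with Gaussian errors, and the loss at the observed covariates. The lower bound covers 10 fold cross validation, while the data driven upper bound is proved only for the two rules of Theorem 3.2. Prediction at new covariates is not treated here.

## Appendix A: Supporting Lemmas

**Notation:** The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed. Replacing $(y,\mu,\xi)$ by $(y/\sigma,\mu/\sigma,\xi\sigma^2)$, we take $\sigma=1$. From now on $y_i,\mu_i,z_i$ are coordinates along $o_i$, and sums run over $i\le r$.

Put $u=-\log\rho$, $u_i=-\log\psi_i$, $h_i(u)=(1+e^{u_i-u})^{-1}$ and $q_i=1-h_i$. Define the following functions of $u$:
$$
a=\sum h_i,\qquad V=\sum h_i^2,\qquad b=\sum q_i\mu_i^2,\qquad B=\sum q_i^2\mu_i^2,\qquad R=B+V.
$$
Then $R$ is the ridge risk, $V\le a$ and $B\le b$. Since $h_i'=h_iq_i$, we have $a'=a-V$ and $0<V'\le2V$. Let
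$$
\varphi_i(u)=\int_{-\infty}^uh_i^2=\log(1+e^{u-u_i})-h_i=\sum_{l\ge2}\frac{h_i^l}{l}\asymp h_i^2+(u-u_i)_+ , \tag{A.1}
$$
and $\Phi=\sum_{i\ge3}\varphi_i$. Define a probability density on $\mathbb R$ by
$$
f(u)\propto\exp\Big\{u-\frac12\sum\varphi_i\Big\}\propto\omega\, e^{-\Phi/2},\qquad\omega=\sqrt{h_1h_2}\,e^{(h_1+h_2)/2},
$$
and put $\Lambda(u)=-\log\int_u^\infty f$. Note that $(\log f)'=1-V/2$. By (2.1), the posterior distribution of $u$ is
$$
\nu_\xi(du)\propto\exp\Big\{-\frac a2+\frac\xi2\sum h_iy_i^2\Big\}f\,du\ \propto\ \exp\Big\{-\frac12\big[(1-\xi)a+\xi b-\xi X\big]\Big\}f\,du, \tag{A.2}
$$
where $X=\sum h_i(z_i^2-1)-2\sum q_i\mu_iz_i$. The $i$th coordinate of $\hat\mu_\xi$ is $\bar h_iy_i$, where $\bar h_i=\int h_i\,d\nu_\xi$.

**Lemma 1.** *The function $V/a^2$ is nonincreasing. If $\mu\ne0$, then $B/b^2$ is nondecreasing.*

**Proof:** Let $M_l=\sum q_i^l\mu_i^2$. Then $M_l'=-l(M_l-M_{l+1})$, so
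$$\{\log(M_2/M_1^2)\}'=2(M_3/M_2-M_2/M_1).$$
This is nonnegative by the Cauchy–Schwarz inequality. For $M_l=\sum h_i^l$ the same calculation holds with the opposite sign. ∎

**Lemma 2.** *Set $D_1=D_2=0$. Then:*

*(a) $V/2-1\le\Lambda'\le C(1+V)$.*

*(b) $\Phi\le C(1+\Lambda)$.*

*(c) $cD_j-C\le\Lambda(u_j)\le C\{D_j+V(u_j)\}$ for $1\le j\le r$.*

*(d) $(m_j-2)\,a\le C(D_j+\Lambda)$ for $3\le j\le r$.*

**Proof:** (a) We have
$$
\frac1{\Lambda'(u)}=\int_0^\infty\exp\Big\{\int_u^{u+s}(1-V/2)\Big\}\,ds .
$$
The first inequality follows because $V$ is increasing. For the second, keep only $s\le1/(1+V(u))$. There $V\le e^2V(u)$, so the exponent is at least $-e^2/2$.

(b) Define $u_\circ$ by $V(u_\circ)=5/2$. For $i\ge3$ we have $h_i(u_\circ)^2\le5/6$, so the series in (A.1) gives $\Phi(u_\circ)\le C$. For $u\ge u_\circ$, part (a) gives $\Lambda'\ge V/10\ge\Phi'/10$.

(c) Let $\ell=\log(1+u_3-u_2)$. For $s\le u$ we have $f(s)/f(u)\le e^{\Phi(u)/2}\{h_2(s)/h_2(u)\}^{1/2}$. The ratio in braces is at most $\min\{1,2e^{s-\min(u,u_2)}\}$. Hence
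$$
e^{\Lambda(u)}-1=\Lambda'(u)\int_{-\infty}^u\frac{f(s)}{f(u)}\,ds\le\Lambda'(u)\,e^{\Phi(u)/2}\{3+(u-u_2)_+\}.
$$
By (a) and $V\le2+2\Phi$, it follows that
$$\Lambda(u)\le C\{1+\Phi(u)\}+\log\{1+(u-u_2)_+\}.$$
At $u=u_j$ the last term is zero if $j\le2$, and at most $\ell+u_j-u_3\le D_j$ otherwise. Also $\Phi(u_j)\le C\{D_j+V(u_j)\}$ by (A.1), and $V(u_j)\ge1/4$. This proves the upper bound.

For the lower bound let $j\ge3$. Part (b) and (A.1) give $\Lambda(u_j)\ge c(D_j-\ell)-C$. On $[u_2,\infty)$ we have $1/2\le\omega\le e$, and on $[u_3,\infty)$ we have $\Phi'\ge1/4$. Therefore
$$\int_{u_2}^{u_3}f\ge c(u_3-u_2)f(u_3),\qquad\int_{u_3}^\infty f\le Cf(u_3).$$
Thus $e^{\Lambda(u_3)}\ge1+c(u_3-u_2)$, and $\Lambda(u_j)\ge\ell-C$. The two lower bounds together give the claim.

(d) Let $k(s)=\#\{i:u_i\le s\}$. If $k(s)\le j$, then $m_jk(s)\le D_j$. Otherwise $m_jk(s)\le D_{k(s)}$. Since $\ell\le D_j$, in both cases
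$$
(m_j-1)k(s)\le D_j+\sum_{i\ge3}(s-u_i)_+ .
$$
Put $s=u+\zeta$, with $\zeta$ standard logistic, and take expectations. We have $Ek(u+\zeta)=a(u)$ and $E(u+\zeta-u_i)_+=\varphi_i(u)+h_i(u)$. Hence $(m_j-2)a\le D_j+\Phi$, and (b) finishes the proof. ∎

Call a set $\mathcal G\subset\mathbb R^r$ *ordered* if any two of its members can be labeled $\gamma,\gamma'$ so that $\gamma_i$ lies between $0$ and $\gamma_i'$ for all $i$. The next lemma is a standard maximal inequality for ordered smoothers (see Kneip, 1994, and Lemma 2.4 of Chernousova et al., 2013). We prove the second moment form that we need.

**Lemma 3.** *Let $\mathcal G$ be ordered and let $\epsilon>0$. Let $\eta=(z_i)_{i\le r}$ or $\eta=(z_i^2-1)_{i\le r}$. Then $Z=\sup_{\gamma\in\mathcal G}(|\gamma^T\eta|-\epsilon\|\gamma\|^2)_+$ satisfies $EZ^2\le C_\epsilon$, where $C_\epsilon$ depends only on $\epsilon$.*

**Proof:** By separability and monotone convergence we may assume that $\mathcal G$ is finite. Join $0$ and the members of $\mathcal G$, in order, by line segments. Parametrize this path by $t=\|\gamma(t)\|^2$, and keep it constant after its end. The ordering gives $\|\gamma(t)-\gamma(s)\|^2\le|t-s|$. By the Marcinkiewicz–Zygmund inequality,
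$$E|\{\gamma(t)-\gamma(s)\}^T\eta|^6\le C|t-s|^3.$$
The largest increment over the $2^l$ dyadic subintervals of $[0,x]$ therefore has $L^6$ norm at most $Cx^{1/2}2^{-l/3}$. Summing over $l$ gives $E\sup_{t\le x}|\gamma(t)^T\eta|^6\le Cx^3$. Apply Markov's inequality on $[0,x]$ and on each interval $[2^lx,2^{l+1}x]$, $l\geq 0$. This gives $P(Z>x)\le C_\epsilon x^{-3}$. ∎

Direct expansion shows that
$$
C_p-\|z\|^2-R=2\sum q_i^2\mu_iz_i-\sum(2h_i-h_i^2)(z_i^2-1),\qquad\|H_\rho y-\mu\|^2\le2R+2\sum h_i^2(z_i^2-1).
$$
As $u$ varies, each coefficient vector here and in $X$ runs through an ordered set, and has squared norm at most $4R$. By Lemma 3 there is a random variable $Z\ge0$ with $EZ^2\le C$ such that, simultaneously for all $u$,
$$
|X|\le R/8+Z,\qquad\big|C_p-\|z\|^2-R\big|\le R/8+Z,\qquad\|H_\rho y-\mu\|^2\le3R+Z. \tag{A.3}
$$

**Lemma 4.** *Let $\nu(dt)\propto e^{-F(t)}dt$ be a probability measure on $(0,\infty)$. Let $J\ge0$ be a function, and let $t_0>0$ and $M\ge1$. Suppose that $F\le M$ on $[t_0,t_0+1]$ and $F\ge J+|t-t_0|/2-M$ everywhere. Then $\int J^2d\nu\le CM^2$.*

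**Proof:** The assumptions give $\int e^Jd\nu\le4e^{2M}$. Hence $\nu(J>2M+x)\le4e^{-x}$ for $x>0$. ∎

**Lemma 5.** *The eigenvalue estimates stated in Section 4 hold.*

**Proof:** Constants are as in Section 4. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K_0$. Since $KK^T=K_0^2+\mathbf 1\mathbf 1^T$, Weyl's inequalities give
$$
\kappa_i^2\le\psi_i\le\kappa_i^2+n,\qquad\psi_{i+1}\le\kappa_i^2. \tag{A.4}
$$

*Laplace kernel.* Put $\varrho=e^{-1/(n\theta)}$. The matrix $(1-\varrho^2)K_0^{-1}$ is tridiagonal, with diagonal $(1,1+\varrho^2,\dots,1+\varrho^2,1)$ and off-diagonal entries $-\varrho$. After subtracting $(1-\varrho)^2I$ and dividing by $\varrho$, it lies between the Neumann and Dirichlet second difference matrices. Their eigenvalues are $4\sin^2\{(i-1)\pi/(2n)\}$ and $4\sin^2\{i\pi/(2n+2)\}$. As $1-\varrho\asymp1/n$, we get $\kappa_i\asymp n/i^2$. Now use (A.4).

*Gaussian kernel on a grid.* First let $p=1$. Then $K_0=\sum_{l\ge0}\alpha_lv_lv_l^T$, where $\alpha_l=(2/\theta^2)^l/l!$ and $v_l=(x_s^le^{-x_s^2/\theta^2})_{s\le N}$. Removing the first $i-1$ terms shows that $\kappa_i\le NC^i/(i-1)!$. Also $\kappa_i\le N$.

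For a lower bound, let $Q$ be a polynomial of degree less than $i$ whose coefficient vector has norm one. The grid contains $\lfloor N/i\rfloor$ disjoint progressions of $i$ points with spacing at least $1/(2i)$. On each of them, Lagrange interpolation gives $1\le i(4i)^{i-1}\max|Q|$. Thus $\sum_sQ(x_s)^2\ge\lfloor N/i\rfloor(4i)^{-2i}$. Keeping only the first $i$ terms of $K_0$, we obtain
$$
\kappa_i\ge e^{-2/\theta^2}\lfloor N/i\rfloor(4i)^{-2i}\min_{l<i}\alpha_l .
$$
Hence $1+\log(N/\kappa_i)\asymp i\log(1+i)$.

For general $p$, the matrix $K_0$ is a Kronecker power. An eigenvalue $\kappa$ whose multi-index has largest entry $l$ satisfies $1+\log(n/\kappa)\asymp l\log(1+l)$. Exactly $l^p$ multi-indices have largest entry at most $l$. Therefore $1+\log(n/\kappa_i)\asymp i^{1/p}\log(1+i)$, and (A.4) gives the claim.

*Clustered covariates.* Here $K_0=I/2+G/4+\mathbf 1\mathbf 1^T/4$, where $G$ is block diagonal with a block of ones for each group. On the orthogonal complement of the four group indicators, $KK^T=I/4$. Comparison with $G/4$ gives $N^2/4\le\kappa_3\le\kappa_1\le n$ and $\kappa_4\ge N/4$. Further, $\kappa_4$ is the least eigenvalue of $K_0$ on the span of the indicators. The Rayleigh quotient of the indicator of the small group gives $\kappa_4\le(N+1)/2$. Since $n\asymp N^2$, (A.4) completes the proof. ∎

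## Appendix B: Proofs of the Theorems

**Proof of Theorem 3.1(i)**

Write $R^\star=R^\star(\mu)$ and $T=400\,\Gamma R^\star$. By (3.2), $T\ge300R^\star\ge300$. We shall find a nonrandom $\xi$ with
$$
E\int R\,d\nu_\xi\le CT. \tag{B.1}
$$
The result then follows from Jensen's inequality and the last bound in (A.3).

Two cases are immediate by bounded convergence. If $r\le T$, let $\xi\to\infty$. Almost surely $\nu_\xi$ escapes to $u=+\infty$, so the left side of (B.1) tends to $r$. If $\|\mu\|^2\le2T$, let $\xi\to0$. The log density of $\nu_0$ has derivative $1-a/2$, so $\int a\,d\nu_0=2$, and the limit is at most $2T+2$.

*An interval of good penalties.* In the remaining case define $v$ and $w$ by
$$B(v)=2T,\qquad V(w)=T.$$
Choose $u_0$ with $R(u_0)\le R^\star$. Then $v<u_0$, and $V'\le2V$ gives $u_0<w-1$. On $[w-1,w]$ we have $V\ge Te^{-2}$, and hence $\Lambda'\ge1$ by Lemma 2(a).

Change variables to $t=\Lambda(u)$ and put $t_0=\Lambda(v)$. We have just seen that $t\in[t_0,t_0+1]$ implies $u\in[v,w]$. By (A.2), the posterior density of $t$ is proportional to $e^{-F}$, where
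$$
F=t-t_0+\tfrac12\big[(1-\xi)a+\xi b-\xi X\big].
$$
For $u\ge w$ we have $V'\le2V\le8\Lambda'$. Therefore, for all $u$,
$$
V\le T+8(t-t_0)_+ . \tag{B.2}
$$

*Locating the signal.* Let $j$ be the largest index with $\sum_{i\ge j}\mu_i^2\ge T$. Then $B\ge Tq_j^2$ everywhere. This implies $q_j(u_0)<1/2$, so $u_j<w$. If $j\ge3$, it also implies $R^\star\ge R_j(T)$, so
$$T/R_j(T)>\Gamma\ge S_j/R_j(S_j).$$
The function $S/R_j(S)$ is nondecreasing in $S$. Hence $S_j\le T$, that is,
$$
D_j\le m_jT\qquad\text{if }j\ge3. \tag{B.3}
$$

Put $\Delta=(v-u_j)_+$ and $b_0=b(v)\ge2T$. Since $\sum_{i>j}\mu_i^2<T$, the indices $i\le j$ contribute at least half of $b_0$. For these indices and $u_j\le u\le v$, we have $q_i(u)\ge q_i(v)e^{v-u}/2$. As $b$ is decreasing,
$$
b(u)\ge\tfrac14b_0\,e^{\min(v-u,\Delta)}\qquad\text{for all }u\le v. \tag{B.4}
$$
By Lemma 2(a), $\Lambda'\le CT$ on $(-\infty,w]$. With Lemma 2(c), this gives
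$$
t_0\le C\{D_j+T(1+\Delta)\}. \tag{B.5}
$$

*Choosing the precision.* In each of two cases we choose $\xi$ and a number $a_0$. With $W=\xi b_0$, we verify that $W\ge cT$ and
$$
F\ge\frac W4\Big(\frac a{a_0}+\frac b{b_0}\Big)+\frac{|t-t_0|}2-CW(1+Z)\quad\text{everywhere}, \tag{B.6}
$$
$$
F\le CW(1+Z)\quad\text{on }[t_0,t_0+1]. \tag{B.7}
$$
We use throughout that $|X|\le(b+V)/8+Z$, by (A.3).

**Case 1:** $D_j\le4T(1+\Delta)$. This includes $j\le2$. Take $a_0=a(w)\ge T$ and $\xi=a_0/(a_0+b_0)$. Then $\xi<1$ and $W=(1-\xi)a_0\ge T/2$. On $[v,w]$ we have $a\le a_0$, $b\le b_0$ and $V\le T$, which gives (B.7). For all $u$,
$$
F\ge t-t_0-\frac V{16}+\frac W2\,\frac a{a_0}+\frac{7W}{16}\,\frac b{b_0}-Z .
$$
For $u\ge v$, this and (B.2) give (B.6).

For $u\le v$, put $s=\min(v-u,\Delta)$. Then $t_0-t\le CT(1+s)$. This follows from $\Lambda'\le CT$ when $s=v-u$, and from (B.5) when $s=\Delta$. By (B.4),
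$$
\tfrac32(t_0-t)\le CW(1+s)\le\frac W{32}e^s+C'W\le\frac W8\,\frac b{b_0}+C'W
$$
for an absolute constant $C'$. Since $V\le T$ here, (B.6) follows again.

**Case 2:** $D_j>4T(1+\Delta)$. Then $j\ge3$. By (B.3), $m_j\ge D_j/T>4$, and by (B.5), $t_0\le CD_j$. Lemma 2(d) gives
$$(D_j/T)\,a\le2(m_j-2)\,a\le C_1(D_j+t).$$
Take $a_0=T$ and $\xi=D_j/(4C_1b_0)$. Then $W=D_j/(4C_1)\ge cT$ and $\xi\le W/T$, so
$$
\xi V\le\xi a\le Wa/T\le(D_j+t)/4. \tag{B.8}
$$
On $[t_0,t_0+1]$, this gives $a\le CT\le CW$ and $\xi V\le CW$, while $\xi b\le W$. This proves (B.7). For all $u$, (B.8) gives
$$
F\ge t-t_0-\frac{9W}{16}\,\frac aT+\frac{7W}{16}\,\frac b{b_0}-WZ\ge\frac{3t}4+\frac W4\Big(\frac aT+\frac b{b_0}\Big)-CW-WZ .
$$
As $t_0\le CW$, this proves (B.6).

*Completing the proof.* In both cases Lemma 4 yields
$$
\int\Big(\frac a{a_0}+\frac b{b_0}\Big)^2d\nu_\xi\le C(1+Z)^2 .
$$
By Lemma 1 and monotonicity, $B\le2T\max(1,b/b_0)^2$. Also $V\le T\max(1,a/a_0)^2$. This follows from Lemma 1 in Case 1, and from $V\le a$ in Case 2. Taking expectations proves (B.1). ∎

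**Proof of Theorem 3.1(ii)**

First take $\mu=o_1$. Then $R^\star\le2$. When $y_1\le0$, which has probability $P(z_1\le-1)$, the loss is at least one for every $\xi$. This proves the result whenever $\Gamma$ is below any given absolute constant. We may therefore fix a small absolute $\delta>0$, and assume that $\Gamma$ is sufficiently large in terms of $\delta$.

Let $j$ attain the maximum defining $\Gamma$. Write $S=S_j$, $m=m_j$ and $D=D_j=mS$, and choose $k\ge j$ with $g_k=m$. Then $D\ge S\ge\Gamma$ and $S=kD_j/D_k\le k$. Since $R_j(S)=S/\Gamma<S/4$, (3.1) gives $V(u_j)\le S/\Gamma<\delta S$. Take
$$\mu=\sqrt{\delta S}\,o_j,$$
so that $R^\star\le S/\Gamma$, and define $w>u_j$ by $V(w)=\delta S$.

As $\delta S$ is large, Chebyshev's inequality shows that the event
$$
Z\le\delta S,\qquad|z_j|\le\sqrt{\delta S}/12,\qquad\sum_{i\ne j}h_i(w)^2z_i^2\ge\delta S/2 \tag{B.9}
$$
has probability at least $1/2$. For the last condition, note that the sum has mean at least $\delta S-1$ and variance at most $2\delta S$. We show that on this event
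$$
\nu_\xi([u_j,w])\le1/3\qquad\text{for every }\xi\in(0,\infty). \tag{B.10}
$$

By (A.2), $\nu_\xi(du)\propto e^Gf\,du$, where
$$G=G_0+\xi(X-b)/2,\qquad G_0=(\xi-1)a/2.$$
Since $B\le b\le\delta S$, (A.3) gives $|X-b|\le V/8+3\delta S$. For $u\le w+2$ we have $V\le e^4\delta S$, and hence
$$
|G-G_0|\le5\xi\delta S\qquad\text{on }(-\infty,w+2]. \tag{B.11}
$$

**Case 1:** $\xi\ge C_2m$, where $C_2\ge2$ is chosen below. Put $V_k=V(u_k)\ge k/4\ge S/4$. For small $\delta$ we have $u_k>w$. If $u'\le w$ and $u\ge u_k$, then $a(u)-a(u')\ge\{V(u)-V(u')\}/2$. Since $(\xi-1)/2\ge\xi/4$, for small $\delta$ we get
$$
G(u)-G(u')\ge\xi\{V(u)/16-7\delta S\}\ge\xi V_k/32 .
$$
By Lemma 2(c) and $D_k=mk\le4mV_k$, we have $\Lambda(u_k)\le CmV_k$. Comparing the masses of $(-\infty,w]$ and $[u_k,\infty)$ gives
$$
\nu_\xi((-\infty,w])\le\exp\{\Lambda(u_k)-\xi V_k/32\}\le e^{-S/4},
$$
provided that $C_2$ is large enough. This choice of $C_2$ does not depend on $\delta$.

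**Case 2:** $\xi<C_2m$. The bound in (B.11) is now at most $C\delta D$. As $D$ is large, Lemma 2(c) gives $\Lambda(u_j)\ge2c_1D$ for an absolute $c_1>0$. Split $[u_j,w]$ into the set $I_1$ where $G_0\le c_1D$ and the remainder $I_2$.

For $u\in I_1$ and $u'\le u_j$ we have $G_0(u)-G_0(u')\le c_1D$. Indeed, $G_0$ is nonincreasing if $\xi\le1$, and positive if $\xi>1$. Also $f$ gives mass at least $1/2$ to $(-\infty,u_j]$. Comparing $I_1$ with this half line gives
$$
\nu_\xi(I_1)\le2\exp\{-c_1D+C\delta D\}.
$$

If $I_2$ is not empty, then $\xi>1$, $G_0$ is increasing, and $I_2$ is an interval ending at $w$. On $I_2\cup[w,w+2]$, the identity $a'=a-V$ gives
$$
(G_0+\log f)'=G_0-\xi V/2+1\ge c_1D-C\delta D\ge c_1D/2\ge1 .
$$
So the integral of $e^{G_0}f$ over $I_2$ is at most $e^{G_0(w)}f(w)$. Its integral over $[w+1,w+2]$ is at least $e^{c_1D/2}$ times this number. By (B.11),
$$
\nu_\xi(I_2)\le\exp\{-c_1D/2+C\delta D\}.
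$$
For $\delta$ small and $\Gamma$ large, the two cases prove (B.10).

Consequently, for each $\xi$, either $\nu_\xi(u<u_j)\ge1/3$ or $\nu_\xi(u>w)\ge1/3$. In the first situation $\bar h_j\le5/6$, and (B.9) gives
$$\mu_j-\bar h_jy_j\ge\mu_j/6-|z_j|\ge\sqrt{\delta S}/12.$$
In the second, $\bar h_i\ge h_i(w)/3$ for all $i$, and (B.9) shows that the coordinates $i\ne j$ contribute at least $\delta S/18$ to the loss. Therefore
$$
E\inf_\xi\|\hat\mu_\xi-\mu\|^2\ge\delta S/288\ge(\delta/288)\,\Gamma R^\star .\qquad∎
$$

**Proof of Theorem 3.2**

Let $\xi_0$ be the precision in (B.1).

(i) Integrate the second bound in (A.3) against $\nu_{\hat\xi}$ and against $\nu_{\xi_0}$. By the definition of $\hat\xi$,
$$
\tfrac78\int R\,d\nu_{\hat\xi}-Z\le\int(C_p-\|z\|^2)\,d\nu_{\hat\xi}\le\tfrac98\int R\,d\nu_{\xi_0}+Z .
$$
Jensen's inequality, the third bound in (A.3) and (B.1) now give the result.

(ii) The derivative of $\bar h_i$ with respect to $\xi$ is half the posterior covariance of $h_i$ and $\sum_lh_ly_l^2$. Both are nondecreasing in $u$, so this derivative is nonnegative. Given $y$, the vectors $\hat\mu_\xi-\hat\mu_{\xi_0}$ therefore form one ordered set for $\xi\ge\xi_0$ and another for $\xi\le\xi_0$.

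Write $y'=\mu+z'$ and $\gamma=\hat\mu_{\hat\xi}-\hat\mu_{\xi_0}$. Apply Lemma 3 to $z'$, conditionally on $y$. For some $Z'$ with $EZ'\le C$,
$$
\|\hat\mu_{\hat\xi}-\mu\|^2-\|\hat\mu_{\xi_0}-\mu\|^2\le2\gamma^Tz'\le\tfrac14\|\gamma\|^2+Z' .
$$
Since $\|\gamma\|^2\le2\|\hat\mu_{\hat\xi}-\mu\|^2+2\|\hat\mu_{\xi_0}-\mu\|^2$, we obtain
$$\|\hat\mu_{\hat\xi}-\mu\|^2\le3\|\hat\mu_{\xi_0}-\mu\|^2+2Z'.$$
Theorem 3.1(i) completes the proof. ∎

**Proof of Theorem 3.3**

(i) In this part constants may depend on $\tau$. Let $\langle\cdot\rangle$ denote the mean under $\nu_{\hat\xi}$. We work on the event that $y_1^2\ge n\psi_1/(2\psi_n)$ and $\sum_{i\ge2}z_i^2\le2n$, whose probability tends to one. We claim that $\langle a\rangle\ge c_0n$ for some $c_0>0$.

The claim is clear if $\nu_{\hat\xi}(u\ge u_n)\ge1/2$, which covers $\hat\xi=\infty$. Otherwise $\langle q_1\rangle\ge\psi_n/(4\psi_1)$, so $Y:=y_1^2\langle q_1\rangle\ge n/8$. If $\hat\xi\ge1$, then $\hat\xi Y\ge n/8$. For the other rule, the marginal likelihood is proportional to
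$$\xi^{n/2-1}\int\exp\Big\{-\frac\xi2\sum q_iy_i^2\Big\}\,d\nu_0.$$
It vanishes at zero, and a finite maximizer satisfies $\hat\xi\sum y_i^2\langle q_i\rangle=n-2$. Hence $\hat\xi Y\ge(n-2)Y/(Y+2n)\ge(n-2)/17$.

The derivative of the log density of $\nu_{\hat\xi}$ is $1-a/2+(\hat\xi/2)\sum h_iq_iy_i^2$, and it has mean zero. Thus
$$
\langle a\rangle\ge\hat\xi Y\,\langle h_1q_1\rangle/\langle q_1\rangle .
$$
Let $u_*=u_1-\log(4\tau)$. For $u\le u_*$ we have $h_1\le a\le1/4$. There the probability density proportional to $q_1\nu_{\hat\xi}$ has logarithmic derivative at least $1-a/2-h_1\ge1/2$. It therefore gives mass at most $e^{-1}$ to $(-\infty,u_*-2]$. So $\langle h_1q_1\rangle/\langle q_1\rangle\ge(1-e^{-1})h_1(u_*-2)\ge c$, which proves the claim.

The numbers $\bar h_i\in[0,1]$ are nonincreasing in $i$ and sum to at least $c_0n$. Hence $\bar h_i\ge c_0/2$ for $i\le c_0n/2$. The loss is then at least $(c_0/2)^2\sum_{2\le i\le c_0n/2}z_i^2$, which exceeds $cn$ with probability tending to one.

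(ii) As in the proof of Theorem 3.1(ii), we may fix a small $\delta$ and assume that $g_r$ is large. Take $\mu=\sqrt{\delta D_r}\,o_r$. Letting $\rho\to0$ shows that $R^\star\le r+1$. With probability at least $1/2$ we have $\sum z_i^2\le2r\le\delta D_r/144$, and then $\sum y_i^2\le2\delta D_r$. Since $a$ is increasing, (A.2) and Lemma 2(c) give, for every $\xi\le1$,
$$
\nu_\xi(u\ge u_r)\le2\exp\{-\Lambda(u_r)+\delta D_r\}\le2/3 .
$$
Hence $\bar h_r\le5/6$, and the loss is at least $\delta D_r/144\ge c\,g_rR^\star$. ∎
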